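**CYBERNETICS AND CONTROL THEORY**

Claude

*Autonomous unpublished manuscript*

# ON THE LENGTH OF SIMPLE EXPERIMENTS THAT DECODE BINARY AUTOMATA OF UNKNOWN SIZE

**Abstract.** Barzdin' proved that an automaton with an arbitrary graph and random outputs can, with high probability, be decoded by one experiment of polynomial length, with no reset and no bound on the number of states. We determine the exponent for binary input and output alphabets and algorithms that may toss coins. It equals 5/2. For an automaton with $k$ states, length $O(k^{5/2+\delta})$ suffices for every $\delta>0$, and length of order $k^{5/2}/\log^{3/2}k$ is necessary.

---

All automata in this note are finite initial Mealy automata with input and output alphabets $\{0,1\}$. Such an automaton consists of a **graph** $G$ on a set $Q$ of states and two output functions $\lambda_0,\lambda_1:Q\to\mathbb F_2$. The letter $x$ applied in state $q$ produces the output $\lambda_x(q)$. The state reached from $q$ by a word $w$ is written $qw$. States that respond alike to every word are **equivalent**, written $p\equiv q$. A **class** is a class of this equivalence.

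A **decoding algorithm** $\Omega$ applies letters to an unknown automaton, choosing them according to the outputs already seen and its own coin tosses. It has no reset and is told nothing about the number of states. Eventually it stops and produces an automaton. It **succeeds** if this automaton describes the behavior of the unknown one from the state in which the experiment ended.

Let $\Omega^*(k)$ be the largest number of letters applied, over all automata with $k$ states and all coin tosses. We call $\Omega$ **uniformly $(1-\varepsilon)$-reliable** if, for every graph $G$, it succeeds with probability at least $1-\varepsilon$ when the outputs on the edges are independent fair bits. The graph need not be strongly connected.

Barzdin' [1] introduced this problem and obtained deterministic algorithms with $\Omega^*(k)\le C_\varepsilon k^C$, where $C$ is unspecified; see also [2]. Later work on arbitrary graphs with random outputs gave polynomial bounds for prediction along a random walk [3] and for identification with a reset [4]. For arbitrary outputs, identification without a reset has been obtained using counterexamples [5] or a small cover time [6]. We know of no published determination of the exponent in Barzdin's theorem. Our main result is

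**Theorem 1.** *For binary alphabets and any $\varepsilon,\delta>0$, there is a uniformly $(1-\varepsilon)$-reliable randomized decoding algorithm with $\Omega^*(k)\le C_{\varepsilon,\delta}\,k^{5/2+\delta}$.*

The exponent cannot be lowered.

**Theorem 2.** *For binary alphabets and any $\varepsilon<1$, every uniformly $(1-\varepsilon)$-reliable decoding algorithm, randomized or not, has $\Omega^*(k)\ge c_\varepsilon k^{5/2}/\log^{3/2}k$ for all large $k$, where $c_\varepsilon>0$.*

As in [1], only the length of the experiment is counted, and not the computation. We do not know whether the coins can be removed from Theorem 1.

The upper bound must overcome three difficulties.

- Separating all pairs of states requires words of length about $\log k$. Trying all these words from every state would take about $k^2$ tests, and we can afford only $k^{3/2}$.
- After a test we must get back in about $k$ letters.
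- An adaptive experiment can be steered by a large graph into a region where the outputs are atypical.

We first construct an *ideal* experiment whose course depends on the outputs only through the partition into classes. We then show that a real algorithm can follow it while omitting most of its tests.

Signatures of logarithmic depth come from [1, 2], and homing words as a substitute for resets come from [5]. Blurred thresholds are familiar from differential privacy [7], and the choice of a ball of slow growth from [8]. The lower bound uses combination locks, as in [9, 10].

Fix a rational $\eta$ with $0<\eta<1/10$. Constants may depend on $\eta$, but never on $G$. Logarithms are binary. Let $\Pi$ denote the random partition of $Q$ into classes. The **$d$-signature** of $q$ is the list of the values $\lambda_x(qz)$ with $|z|<d$. The first three lemmas show that fixing $\Pi$ leaves enough randomness in the outputs.

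Let the letters act linearly on $\mathbb F_2^Q$, and extend $\lambda_0,\lambda_1$ to linear functionals. Let $N$ be the largest submodule on which both vanish, and put $M=\mathbb F_2^Q/N$. Then $p\equiv q$ if and only if $p-q\in N$, so $N$ determines $\Pi$.

**Lemma 1.** *Condition on $N$, and let $U_0,U_1\subset M$ be subspaces of dimension at least $j$. The probability that $\lambda_0$ vanishes on $U_0$ and $\lambda_1$ vanishes on $U_1$ is at most $C2^{-(2-\eta)j}$.*

*Proof.* Given $N$, the pair $(\lambda_0,\lambda_1)$ is uniform among the pairs of functionals on $M$ that do not both vanish on any simple submodule. Regard the pair as one functional $\phi$ on $M\oplus M$.

Write $M=M_0\oplus M_1\oplus\cdots$ as a vector space. Here $M_i\cong S_i^{m_i}$, $i\ge1$, are the isotypic components of the socle, and $M_0$ is any complement. Every simple submodule lies in one $M_i$ with $i\geq1$. Hence the restrictions $\phi_i$ of $\phi$ to $M_i\oplus M_i$ are independent, and $\phi_0$ is uniform.

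Fix $i\ge1$. Put $E=S_i\oplus S_i$, a vector space over the finite field $D=\operatorname{End}(S_i)$. Then $\phi_i$ is a uniformly chosen $m_i$-tuple of $D$-independent elements of the dual space $E^*$. Such tuples form a fraction at least $\prod_{s\ge1}(1-2^{-s})>1/4$ of all tuples.

We next compute the bias of $\phi_i$ at a nonzero vector $v\in E^{m_i}$. Suppose, say, that its last coordinate $e$ is nonzero. Let $H$ be the $D$-span of the other $m_i-1$ functionals. The last functional is uniform outside $H$. The mean of its sign at $e$ is therefore $-|H|/(|E|-|H|)$ if $H$ annihilates $e$, and zero otherwise. By symmetry under $GL_D(E)$, the first case has probability $(|E|/|H|-1)/(|E|-1)$. Thus
$$|\mathbb E(-1)^{\phi_i(v)}|\le 1/(|E|-1).$$
By Fourier inversion and the preceding paragraph, any prescribed restriction of $\phi_i$ to a subspace of dimension $u$ has probability at most
$$2^{-u}\min\{4,\ 1+2^u/(|E|-1)\}.\tag{1}$$

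Take $U\subset U_0\oplus U_1$ of dimension $2j$. Intersect it with the sum of the components numbered at most $i$, and project onto the $i$th component. The dimensions $u_i$ of these projections add up to $2j$. If $\phi$ vanishes on $U$, then the earlier $\phi_s$ prescribe $\phi_i$ on the $i$th projection.

Fix an integer $t$. At most $2j/t$ indices have $u_i>t$. At most $c(t)$ indices have $|S_i|\le t2^t$, because the $S_i$ are pairwise nonisomorphic. For the remaining indices with $u_i>0$, the minimum in (1) is at most $1+1/t$. So the probability in question is at most
$$2^{-2j}\,4^{2j/t+c(t)}(1+1/t)^{2j}.$$
It remains to take $t$ large. ∎

**Lemma 2.** *The following bounds hold conditionally on $\Pi$.*

*(a) Two given inequivalent states have the same $d$-signature with probability at most $C2^{-(2-\eta)d}$.*

*(b) For every large $W$ one can compute a word $h$ of length $W$, independent of $G$, with the following property. If $g$ is a factor of $h$ and $pg\not\equiv qg$, then $p$ and $q$ give the same output on $g$ with probability at most $C(|g|/\log^6W)^{-2+\eta}$.*

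*Proof.* For a nonzero vector $v$, the spans of $\{vz:|z|<i\}$ increase strictly with $i$ until they become a submodule. Apply this to $v=p-q\in M$. If the $d$-signatures agree, both functionals vanish on the $d$th span. This span is then not a submodule, so it has dimension at least $d$. Lemma 1 gives (a).

For (b), a *configuration* consists of a module of dimension at most $5\log^2W$, a vector $v$, and subspaces $U_0,U_1$, at least one of which has dimension less than $j$. A word is *legal* from $v$ if each of its letters $x$ is applied to a vector of $U_x$. A vector is *trapped* if every word is legal from it.

By the remark on spans, an untrapped vector has an illegal word of length at most $j$. Hence, for $j\le\log W$, a random word of length at least $2^j\log^6W$ is legal and avoids trapped vectors with probability at most $\exp(-\frac12\log^5W)$. There are $\exp(O(\log^4W))$ configurations. So there is a word $h$ in which no factor of such a length does this, for any $j$ and any configuration. We may also require that $h$ has no run of more than $3\log W$ equal letters. Exhaustive search finds $h$.

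Let $j$ be the largest integer with $2^j\log^6W\le|g|$. We may assume $j\ge1$. Follow $g$ from $v=p-q$ in $M$, and let $U_x$ be spanned by the vectors to which $x$ is applied. Suppose the outputs agree, so that $\lambda_x$ vanishes on $U_x$.

If some $U_x$ has dimension less than $j$, the bound on runs shows that the whole trajectory spans at most $5\log^2W$ dimensions. Extend the action of each letter $x$ from $U_x$ to this span arbitrarily. We obtain a configuration in which $g$ is legal, so the trajectory contains a trapped vector. That vector generates a submodule of $M$ on which both functionals vanish, and so it is zero. This contradicts $vg\ne0$.

Thus both dimensions are at least $j$. The subspaces depend only on $N$, and Lemma 1 applies. ∎

**Lemma 3.** *Condition on $\Pi$ and fix a list of pairs of states. Suppose that its inequivalent pairs involve $T$ classes. Then any prescribed values of all the differences $\lambda_x(p)-\lambda_x(q)$ on the list have probability at most $3\cdot2^{-\sqrt{T/12}}$.*

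*Proof.* Each of the functions $\lambda_0,\lambda_1,\lambda_0+\lambda_1$ defines an equivalence: $p\equiv_f q$ if $f(pz)=f(qz)$ for all $z$. Any two of these equivalences intersect in $\equiv$. So every inequivalent pair is separated by at least two of them.

Some two of the equivalences therefore both separate a set of pairs involving at least $T/3$ classes. For one of the two, say $\equiv_f$, the pairs it separates involve at least $\sqrt{T/3}$ of its own classes. These pairs contain a forest on the $\equiv_f$-classes with at least $\sqrt{T/12}$ edges.

Keep $f$ fixed, and add to a second of the three functions a uniformly random function of the $\equiv_f$-class. This preserves both $\Pi$ and the distribution of the outputs. It makes the differences along the forest independent and uniform. Sum over the three choices of $f$. ∎

We now describe the **ideal experiment**. It consists of phases with parameters $n=n_0,2n_0,4n_0,\dots$, where $n_0$ is a large power of two. Each phase starts afresh from the current state. Put
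$$\Lambda=\log^2n,\qquad r=\lceil(\tfrac12+\eta)\log n\rceil,\qquad R=2r,\qquad L=\lceil n^\eta\rceil,$$
$$V=\lceil n^{1+3\eta}\rceil,\qquad W=\Lambda^3V,\qquad \sigma=\lceil\sqrt W\rceil.$$
Let $h$ be the word of length $W$ from Lemma 2. Write $h_{\le t}$ for its first $t$ letters and $h_{>t}$ for the rest. To **probe** a state is to apply $h$ in that state. The probed state is also called a probe.

Each object $u$ introduced below stands for a class, written $[u]$. A **node** is an object whose $R$-signature is to be measured. Its **tests** are the words $y$ of length at most $R$, taken by length and then lexicographically. To perform a test, we go to $[u]$, apply $y$, and probe. The node is **finished** when all its tests have been performed.

A finished node is identified with an equivalent **map state**, if one exists. Otherwise it becomes a new map state, and its two successors become new nodes. In this way we build a partial transition table, the **map**.

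An **item of depth $d$** is a triple $(u,z,d)$ with $d\ge r$ and $|z|+d\le R$. Its class is $[u]z$. Its **block** consists of the tests $zy$ with $|y|=d$; these are consecutive among the tests of $u$. The item is **complete** when its block has been performed.

The ideal experiment obtains information only through three kinds of **questions**. Write $\varphi(t)=1/(1+e^{-t})$.

1. *Are two finished nodes equivalent?* This is answered correctly.

2. *Comparison of probes $p,q$ at level $\ell$.* Put $\theta_\ell=\Lambda^2V+2\ell\Lambda V$. Let $\tau$ be the least $t\ge\theta_0$ with $ph_{\le t}\equiv qh_{\le t}$, or $W$ if there is none. The comparison **accepts** with probability $\varphi(\Lambda+(\theta_\ell-\tau)/V)$.

3. *Does the phase end?* This is asked immediately after every probe. Let $K_0$ be the number of classes of complete items of depth $r$. For $i\ge1$, let $K_i$ be the number of classes among the states $ph_{\le iV}$, over all probes $p$ so far. Let $\psi(x)$ be $\ln(x/n)$ truncated to the interval $[0,2]$, and put
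$$Z=\max\Big\{\psi(K_0),\ \Lambda^{-2}\sum_{i=1}^{\Lambda^2}\psi(K_i)\Big\}.$$
The phase ends with probability $\varphi(\Lambda(Z-1))$.

An answer of probability at most $e^{-\Lambda}$ is **exceptional**. If one occurs, we regard the experiment as failed and stop it. Otherwise the following facts hold.

Write $p\sim_\ell q$ for the equivalence relation $\tau\le\theta_\ell$. Only levels $\ell=O(\Lambda\log n)$ will be used, so $\theta_{\ell+1}<W$. Then
$$p\sim_\ell q\ \Longrightarrow\ \text{acceptance at level }\ell\ \Longrightarrow\ p\sim_{\ell+1}q\ \Longrightarrow\ ph\equiv qh.\tag{2}$$
The phase continues only if $Z<2$. Since $K_1\ge K_2\ge\cdots$, it follows that $K_0\le8n$ and $K_{\Lambda^2}\le8n$ throughout the phase. Finally, question 3 can end the phase only after more than $n$ classes have been probed.

The experiment keeps its bearings by means of **places**. It stores **entries** $(p,v)$, where $p$ is a probe, $v$ is a place, and $ph$ has class $[v]$. A new probe $p$ is compared at level 0 with the entries until one accepts. The probe then **lands** at the place of that entry.

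If none accepts, we create a place $v$ and an entry $(p,v)$, and $p$ lands at $v$. We then **settle** $v$ as follows.

- Probe $[v]$ and compare this probe at level 0 with all entries.
- If none accepts, create a new place $f(v)$.
- Otherwise unite the sets containing the places of all accepting entries, in a union-find structure where the larger set keeps its representative. Let $f(v)$ be the resulting representative.
- Store the entry $([v],f(v))$. If $f(v)$ is new, settle it in turn.

If settling creates a cycle of $f$, one place on the cycle becomes a **tester**. Every other new place $v$ receives an **arrow** to $f(v)$, carrying the word $h$. The arrows form the **place forest**, whose roots are testers. A tester may later receive an arrow into another tree.

By (2), the probes that create places are pairwise inequivalent after $\theta_0$ letters. So there are at most $8n$ places.

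There will also be a forest of **stations**, each created as an isolated root. Stations will be few, so we can afford to spend much more on each of them. An **exit** is a known word leading to a station.

In both forests we maintain a hierarchy of **posts** and **hops**. The posts of rank 0 are all the vertices, and the hops of rank 0 are the arrows. Two rules are applied whenever possible, the first having priority.

- If a chain of $2L$ hops of rank $j$ contains no post of rank $j+1$, its middle post also becomes a post of rank $j+1$.
- Suppose a post of rank $j+1$ has no hop of that rank, and the chain of hops of rank $j$ from it reaches another post of rank $j+1$. The chain up to the first such post becomes its hop of rank $j+1$. The hops of this chain are the **parts** of the new hop.

A hop has at most $2L+1$ parts. Charge each use of the first rule to the first $L$ posts of its chain. No post is charged twice at the same rank, so the number of posts falls by a factor of at least $L$ with each rank.

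In the place forest, let $J$ be least with $L^J\ge\sigma$. A post of rank $J$ receives no hop of that rank. It receives instead a new station of its own class, and an empty exit to that station.

The **span** of a hop is the path of arrows beneath it. There are boundedly many ranks. Hence every span in the place forest has $O(\sigma)$ arrows, and all these spans together have $O(n)$ arrows.

A hop is **ready** when it has been given a word leading from the class of its beginning to the class of its end. Arrows are ready. The remaining hops are treated by **jobs**, described below. A job starts only when all parts of its hop are ready.

The **walk** from a vertex repeatedly takes the hop of highest rank. If it reaches a place with an exit, it takes the exit and ends at a station. If it meets a hop that is not ready, it proceeds along ready parts, down to the first unready hop whose own parts are ready. It takes the exit of that hop if there is one, and otherwise ends at its job. In the remaining case the walk ends at the root. Once the walk from a place ends at a station, we keep that walk unchanged.

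A walk uses $O(L)$ hops. Indeed, after at most $2L$ hops of one rank it either meets a post of higher rank or reaches the end of the chain. Once the rank has dropped, the second rule shows that it never rises again.

An **agent** is a tester or a station that is a root and has no exit. Each agent has a node of its own class. Its **task** is this node, until the node is finished. After that, its task is a nearest unfinished node reachable from it in the map. The **access word** is a shortest path to the task, with ties broken in a fixed way. The following updates are made whenever they apply.

- If the last test of a tester agent landed in another tree, the tester receives an arrow to the landing place. Its word consists of the access word, the test and $h$.
- If that test landed in its own tree, and the walk from there ends at a station, the tester receives the corresponding exit.
- If the access word of a tester agent has at least $\sigma$ letters, consider the first $\sigma$ map states along it. If none is flagged, create a station at the last of them. Flag them all, storing with each the path to this station. In either case, the tester receives an exit through a flagged state.
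- If the last test of a station agent landed at a place whose walk ends at a station of another tree, the agent receives the corresponding arrow.

A phase begins with a probe and then proceeds in **steps**. A step follows the walk from the current place. On reaching a station, it follows the walk in the station forest. On reaching an agent whose last test does not lead back to it by these walks, it repeats the word of that test and continues from the known landing place.

Because of the updates, at most two repetitions occur: one at a station and one at a tester. The step therefore arrives at a job or at an agent.

- At a job it performs the next **trial** of that job. A trial is a word applied from the beginning of the hop, followed by a probe.
- At an agent it performs the next test of the task.
- If the agent has no task, the experiment halts. The part of the map reachable from the agent is then a complete and correct automaton for the current state.

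Wherever a trial lands, the next step starts from there. A job simply waits until it is reached again. The phase also ends if it exceeds its **budget** of $n^{3/2+4\eta}$ trials or $n$ stations.

It remains to describe the jobs. Consider first a hop in the place forest with span $v_0,\dots,v_D$. Its arrows carry words $y_1h,\dots,y_Dh$, with $|y_i|\le\sigma+R$. Call the $i$th copy of $h$ **lane** $i$. The job has two stages.

**Stage 1 (shortening).** If $D\le2$, use the concatenation of the arrows; the job consists of one trial of that word. Otherwise we pass through lanes $1,\dots,D-2$, keeping a word $w$ and a position $(i,t)$ with $0\le t<W$. This position is numbered $(i-1)W+t$. For $q=[v_0]wh_{>t}$ we maintain
$$qh\equiv[v_i]h,\qquad qy_{i+1}h\equiv[v_{i+1}].\tag{3}$$
The probes $q$ and $qy_{i+1}$ are the two **references** of lane $i$. Until a lane is entered, its references are the existing probes $[v_i]$ and $[v_i]y_{i+1}$.

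Start with $w=y_1$ at position $(1,0)$. Round $m$ consists of three actions.

1. Make a **record** of $w$, the position and the references. The class of the record is $[v_0]w$.
2. With probability $\min(1,\sigma D/m)$, attempt a jump. Choose $g_0\in\{1,\dots,W\}$ with probability proportional to $1/g_0$. Put $t'=(t+g_0)\bmod W$, and probe $q'=[v_0]wh_{>t'}$. Consider every position $(i',t')$ with $i'\le D-2$ that lies ahead by a distance $g>0$. Compare $q'$ with the first reference of lane $i'$, at level
$$\ell(g)=\lfloor\log_{1+1/\Lambda}g\rfloor.$$
On acceptance, probe $q'y_{i'+1}$ and compare it with the second reference at the same level. Jump to the farthest position passing both comparisons, if there is one. The two new probes become the references of its lane.
3. Append the next letter of $h$ to $w$ and advance one position. At the end of lane $i$, also append $y_{i+1}$ and move to $(i+1,0)$.

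By (2), condition (3) is preserved. If position $(D-1,0)$ is reached within $W$ rounds, the hop becomes ready with the word $why_Dh$, which has length $O(W)$. Otherwise we stop with $W$ records and call the hop **long**. In either case the stage concludes with a trial of $w$, so that a trial passes through the classes of all the records.

**Stage 2 (finding a station).** This stage is for long hops. Some of them will be declared **hubs**. A hub receives a new station at its end. From any vertex of its span, that station can be reached by $O(L)$ ready hops.

Whenever the span of a long hop meets the span of a hub, the long hop at once receives an exit through a common vertex, and its job ends. This applies to the hub itself. In particular, distinct hubs have disjoint spans.

Until then the job proceeds in rounds. With probability $1/W$, a round declares the hop a hub and makes one trial of the empty word. Otherwise it chooses a uniform record, with word $w$, and a uniform $t\in\{0,\dots,W-1\}$. It probes $q'=[v_0]wh_{>t}$.

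For every record of a hub with a position of the form $(i,t)$, it compares $q'$ at level 0 with the first reference of that record. On acceptance it probes $q'y_{i+1}$, using the word $y_{i+1}$ of that hub, and compares it with the second reference. If both comparisons accept, then $wh_{>t}y_{i+1}h$ leads to a vertex of that hub. This gives an exit and ends the job.

The jobs in the **station forest** are simpler. Each ready word there has the form $\alpha h\beta$, with $|\alpha|\le W$ and $|\beta|=O(LW)$. This holds for arrows, where $\alpha$ is the access word followed by the test.

Concatenate the parts of a hop, and write the result as $\alpha h\beta$, taking $h\beta$ from the last part. Make a trial of $\alpha$. While $|\alpha|>W$, try deleting a factor of $\alpha$. Its starting point is uniform, and its length $g\le|\alpha|$ has probability proportional to $1/g$. Nothing is deleted if the factor does not fit. Keep the deletion if the new probe is accepted at level 0 against the probe of the current $\alpha$. By (2), the word still leads to the right class.

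This completes the ideal experiment. Note that, given $\Pi$, its entire history is independent of the outputs.

A **run** is a maximal sequence of consecutive steps that are tests by one agent, in which only the last step may create a place.

**Lemma 4.** *(a) Consider any family of disjoint paths in the place forest, and the vertices $v$ having at least two successors on their path. At most $O(\log n)$ of them have the same class $[v]h$.*

*(b) A phase has $O(n)$ nodes and runs, and $O(n^{2+2\eta})$ tests and accepting comparisons. Apart from settling, a step uses $O(L^2W)$ letters.*

*Proof.* (a) When a place is settled, its probe is accepted by the entries made when settling all earlier places of the same class. The values of $f$ on one class are therefore successive representatives of one growing set. There are at most $1+\log(8n)$ of them.

So fixing $[v]h=[f(v)]$ leaves $O(\log n)$ values for $f(f(v))$. Each value determines $v$ in each of three cases: $v$ is a tester; $f(v)$ is a tester and $v$ is not; neither is a tester. This is because predecessors are unique both on cycles of $f$ and on disjoint paths.

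(b) There are $O(n)$ places, stations and map states. Hence there are $O(n)$ nodes and $O(n2^R)$ tests. Settling causes $O(n^2)$ acceptances. Every other probe causes at most one acceptance in landing. By (a), (2) and (3), it causes $O(\log n)$ acceptances in a job. Walks in the place forest and exits have length $O(LW)$. Walks and trials in the station forest have length $O(L^2W)$.

There are $O(n)$ runs that create a place or are the last run of their agent. Consider any other run, and let $v$ be the place where its last test landed.

Suppose its agent is a station and the walk from $v$ does not yet end at a station. When the walk first does so, all stations waiting on $v$, except at most one, receive arrows and cease to be agents. So each $v$ accounts for at most one such run.

In all other cases, the way back to the agent ends at a job in the agent's own tree. Before the agent's next test, a post, hop or exit must be created in this tree, or a hop in it must become ready. There are $O(n)$ such events. Each occurs in a tree with a single root, so each accounts for at most one run. ∎

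We shall use a standard consequence of the exponential supermartingale inequality. Let $\xi_m\in[0,1]$ be random variables with conditional means $\mu_m$ given the past. With probability at least $1-2e^{-\Lambda}$, all partial sums satisfy
$$\sum\xi_m\le2\sum\mu_m+\Lambda,\qquad \sum\mu_m\le2\sum\xi_m+2\Lambda.\tag{4}$$

**Lemma 5.** *The probability that a phase exceeds its budget while its trials have passed through at most $n$ classes is $O(1/n)$.*

*Proof.* We apply (4) to polynomially many sequences, and assume that it holds for all of them. We consider the phase only as long as its trials have passed through at most $n$ classes. Put $H=\sum_{g\le W}1/g$.

By (4) and Lemma 4(a), Stage 1 uses $\sigma Dn^{o(1)}$ trials. The total over all hops is $\sigma n^{1+o(1)}$.

We claim that the records of a long hop are spread over many classes. Call a distance *sure* in a given round if both pairs of probes that would be compared for it are related by $\sim_{\ell(g)}$, where $g$ is that distance. The sure distances are determined before the coins of the round are tossed.

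If $c$ sure distances are congruent to $g_0$ modulo $W$, the largest is at least $cg_0$. So, in an attempt, the largest sure distance with the chosen residue has expectation at least $1/H$ times the number of sure distances. The actual jump is at least as long.

All jumps together cover at most $DW$ positions. Each round makes an attempt with probability at least $\min(1,\sigma D/W)$, and $D=O(\sigma)$. By (4), the number of sure distances, summed over all rounds, is at most $\sigma Wn^{o(1)}$.

Call two records at distance $g$ *covered* if every jump between them had level less than $\ell(g)$. Suppose they also have the same class. An attempt to jump from the earlier to the later would then produce probes equivalent to the references of the later record. By (2), these are $\sim_{\ell(g)}$-related to the references that its lane had at the time of the earlier record. So $g$ was sure.

Now take a set of records with no covered pair. One jump covers at least a fraction $1/(1+1/\Lambda)$ of its diameter. That jump splits the set into two sets whose diameters are smaller by a factor of at least $\Lambda$. By induction, the set has at most $\kappa=2^{2+\log_\Lambda(DW)}=n^{o(1)}$ members.

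By Turán's theorem, a class $c$ with $\mu(c)$ records contains at least $\mu(c)^2/(2\kappa)-\mu(c)/2$ covered pairs. Therefore $\sum_c\mu(c)^2\le\sigma Wn^{o(1)}$. Consequently there is a number $\sigma'=\sigma n^{o(1)}$, with $\sigma'\ge\sigma$ and the same for all long hops, such that
$$\text{at least }3W/4\text{ records lie in classes with }\mu(c)\le\sigma'.\tag{5}$$

For Stage 2, let $\nu(c)$ be the current number of records of hubs in class $c$. Call a round *crowded* if at least half the records of its hop have $\nu(c)\ge\sigma$.

Records with the same class and the same $t$ have the same $[v_i]h$, by (3). By Lemma 4(a), there are $O(\log n)$ of them among the hubs. So a crowded round picks the class and the value of $t$ of some record of a hub with probability at least $1/(C\sigma\log n)$. Both comparisons then accept, and this is the last round of the job. By (4), there are at most $\sigma n^{1+o(1)}$ crowded rounds.

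If an uncrowded round declares a hub, then by (5) the sum
$$\sum_c\min(\nu(c),\sigma+\sigma')$$
grows by at least $W/4$. This sum never exceeds $2n\sigma'$. So at most $8n\sigma'/W$ uncrowded rounds declare hubs. Each round does so with probability $1/W$, and (4) bounds the number of uncrowded rounds by $\sigma n^{1+o(1)}$.

Every round uses $O(\log n)$ trials. One more use of (4) shows that there are at most $n^{1+o(1)}/\sigma$ hubs. Posts of rank $J$ and flags create $O(n/\sigma)$ further stations.

In a job of the station forest, at least $|\alpha|-n\ge|\alpha|/2$ factors of $\alpha$ begin and end in the same class. The deletion of any such factor is accepted. A trial therefore removes at least $1/(C\log n)$ letters in expectation. Initially $|\alpha|=O(L^2W)$, so by (4) the job uses $L^2Wn^{o(1)}$ trials.

Altogether there are at most $\sigma L^2n^{1+o(1)}=n^{3/2+7\eta/2+o(1)}$ trials. Both parts of the budget are respected. ∎

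We next show that most tests need not be performed. Call the $r$-signature of a state its **name**. By Lemma 2(a), given $\Pi$, two given distinct classes have the same name with probability $O(n^{-1-\eta})$. This is not small enough for a union bound over all pairs of classes. The following rule relies on far fewer pairs.

**Lemma 6.** *There is a rule that, before each test, either requests it or predicts all its outputs, including those on $h$, from the outputs of earlier tests. With probability $1-O(n^{-\eta/3})$, the following hold throughout a phase of the ideal experiment:*

- *all predictions are correct;*
- *the probe of each predicted test is equivalent to that of an earlier test;*
- *at most $n^{3/2+\eta+o(1)}$ tests are requested.*

*Proof.* Tests of length at most $r$ are requested. The tests of length $d>r$ of a node form the block of one item. We handle a block recursively, and write $p$ both for its item and for the class of that item.

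If its depth $d$ equals $r$, request the whole block. Otherwise the $(d-1)$-signature of $p$ is already known. Let $\mathcal S$ be the list of items of depth $d$ that are complete when the block begins. If none has the same $(d-1)$-signature as $p$, call $p$ *fresh* and handle its two children, of depth $d-1$, in turn.

Suppose $p$ is not fresh. For $c\in\mathcal S$, the difference of the $(d-1)$-signatures of $p$ and $c$ is a labeled binary tree. Let $\rho(p,c)$ be the number of its distinct rooted subtrees. The rule can compute this number. Let $P(p,c)$ be the set of classes occurring in inequivalent pairs $(pz,cz)$ with $|z|<d-1$. This set depends only on $\Pi$ and the two items.

Put $s_0=R$ and $s_{j+1}=s_j^8$, for $j\le\lceil6/\eta\rceil$. Define
$$B_j=\{c\in\mathcal S:\rho(p,c)\le s_j\},\qquad A_j=\{c\in\mathcal S:|P(p,c)|\le s_j^3\}.$$
With probability $1-O(1/n)$, for all items and all these $j$,
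$$B_j\subset A_j\subset B_{j+1}.\tag{6}$$
The second inclusion follows from $\rho\le R(|P|^2+1)$. For the first, at most $(4s^2)^s$ trees of a given depth have $\rho\le s$. If $|P|>s^3$, Lemma 3 bounds the probability of each by $3\cdot2^{-s^{3/2}/4}$. Since $s\ge\log n$ and there are fewer than $n^3$ items, a union bound gives (6).

The set $B_0$ is nonempty, and $|\mathcal S|<n^3$. So the rule can choose $j$ with $|B_{j+1}|\le n^{\eta/2}|B_j|$.

Call $c$ *bad* for $p$ if two distinct classes of $P(p,c)$ have the same name. We claim that fewer than one sixth of the members of $B_j$ are bad.

Condition on $\Pi$ and on the history of the phase. Fix $d$, $j$ and the class of $p$. There are at most $K_0\le8n$ choices for this class. List the items $c$ of depth $d$ with $|P(p,c)|\le s_j^3$ in order of completion. This list is now fixed, and each member is bad with probability at most $n^{-1-\eta+o(1)}$.

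By Markov's inequality, its first $2^i$ members include at least $2^in^{-\eta/2}/12$ bad ones with probability at most $n^{-1-\eta/2+o(1)}$. A union bound over $i,d,j$ and the class excludes all these events, with probability $1-O(n^{-\eta/3})$. The set $A_j$ is always an initial segment of the list. So it has fewer than $|A_j|n^{-\eta/2}/6\le|B_j|/6$ bad members. This proves the claim.

Divide the block of $p$ into sub-blocks of $2^{r+1}$ tests, indexed by the words $z$ of length $d-r-1$. The names of $pz$ and $cz$ are known. There are two cases.

- *At least a third of the $c\in B_j$ give $cz$ the same name as $pz$.* Most of these $c$ are not bad, and for them $cz\equiv pz$. Predict the sub-block by majority vote among these $c$.
- *Fewer than a third do.* Request the first such sub-block for each name, and copy it for the later ones with that name.

The copying is correct. For two words $z,z'$ of the second kind, more than a third of the $c\in B_j$ have both $pz$ and $pz'$ in $P(p,c)$. One of these $c$ is not bad, so equal names imply $pz\equiv pz'$. Also, each such class lies in $P(p,c)$ for more than two thirds of the $c\in B_j$. Hence at most $\frac32s_j^3$ sub-blocks are requested.

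Thus a block that is not fresh costs at most $2^rn^{o(1)}$ requests. It remains to count the fresh items of a given depth. Those whose blocks lie within a single run have pairwise different signatures, so there are at most $8n$ of them. The end of a run interrupts at most one block of that depth. By Lemma 4, there are $O(nR)$ fresh items in all. Hence $O(nR)$ blocks are handled, and the bound follows. ∎

**Proof of Theorem 1.** The real algorithm follows the instructions of the ideal experiment, using the rule of Lemma 6. It answers the three questions from the outputs, as follows.

1. It identifies nodes whose $R$-signatures agree.
2. It replaces $\tau$ by $\tau'$, the least $t\ge\theta_0$ such that the two outputs on $h$ agree after position $t$.
3. It replaces $Z$ by a number $Z'$. In its definition, $K_0$ is replaced by the number $K_0'$ of distinct names of complete items of depth $r$. Each other $K_i$ is replaced by the number $K_i'$ of distinct outputs of probes after position $iV$.

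A predicted test is omitted unless it is the last of its run. Whether it is the last can be decided from the predicted outputs and the coins, before moving. An omitted test, together with the way back, leads from the class of the agent to the same class. So the omission does not affect what follows.

We first show that, along the *ideal* experiment, the following conditions hold throughout a phase with probability $1-O(n^{-\eta/3})$:

(i) the conclusions of Lemma 6;

(ii) inequivalent nodes have different $R$-signatures;

(iii) $0\le\tau-\tau'\le V$ in every comparison;

(iv) $|Z-Z'|\le2/\Lambda^2$ after every probe.

Condition on $\Pi$ and on the history. Condition (ii) follows from Lemma 2(a): there are $O(n^2)$ pairs, and each fails with probability $O(n^{-2-2\eta})$.

Clearly $\tau'\le\tau$. If $\tau-\tau'>s$, the outputs agree on a factor of length $s$ at whose end the states are inequivalent. Lemma 2(b) gives
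$$\Pr(\tau-\tau'>s)\le n^{o(1)}s^{-2+\eta},\qquad \mathbb E(\tau-\tau')^2\le n^{o(1)}W^\eta.\tag{7}$$
Both $\tau$ and $\tau'$ depend only on the classes after $\theta_0$ letters, of which there are at most $8n$. Since $n^{2+o(1)}V^{-2+\eta}=O(n^{-\eta})$, we obtain (iii).

The same estimate applies to the first $8n$ classes counted by each $K_{i+1}$. It shows that
$$\min(K_{i+1},8n)\le K_i'\le K_i\qquad(1\le i\le\Lambda^2).$$
The resulting sum telescopes, so the averages in $Z$ and $Z'$ differ by at most $2/\Lambda^2$. Among the classes counted by $K_0$, the expected number of pairs with equal names is $O(n^{1-\eta})$. By Markov's inequality, $K_0-K_0'\le n/\Lambda^2$ with the required probability. Since $\psi$ has slope at most $1/n$, condition (iv) follows.

Say that a history *fails* when an exceptional answer occurs, one of (i)–(iv) is violated, or the event of Lemma 5 occurs. Stop it at that moment. A phase asks polynomially many questions, so the ideal experiment fails with probability $O(n_0^{-\eta/3})$.

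Now compare two joint distributions of the outputs and the stopped history: one with ideal answers and one with real answers. They differ only in the probabilities used in questions 2 and 3. For $|s|\le1$, the relative entropy of a coin of bias $\varphi(t)$ with respect to a coin of bias $\varphi(t+s)$ is at most $2\varphi(t)s^2$.

Apply the chain rule, with expectations taken in the ideal experiment. There the history is independent of the outputs given $\Pi$, so (7) applies to each comparison. The expected sum of the acceptance probabilities is the expected number of acceptances. By Lemma 4, the comparisons of a phase contribute at most
$$n^{2+2\eta+o(1)}\,W^\eta/V^2=O(n^{-\eta}).$$
Question 3 ends a phase at most once. By (iv), it contributes $O(\Lambda^{-2})$.

The sum of these contributions over $n=n_0,2n_0,\dots$ tends to zero as $n_0\to\infty$. By Pinsker's inequality, the real history also fails with probability tending to zero, uniformly in $G$.

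Suppose the history does not fail. A phase then makes at most $n^{3/2+4\eta+o(1)}$ actual steps, each of $O(L^2W)=n^{1+5\eta+o(1)}$ letters. Settling takes $O(nW)$ letters. So the phase uses at most $n^{5/2+10\eta}$ letters.

Moreover, a phase either halts with a correct automaton or actually visits more than $n$ states. Indeed, all trials are actually performed, and so is the first probe of each class. Since $G$ is finite, the algorithm succeeds.

Finally we enforce the length bound for all outputs and all coins. The algorithm stops with an arbitrary answer in any of the following cases:

- an instruction cannot be carried out;
- a phase would exceed $n^{5/2+10\eta}$ letters, or $n^4$ steps counting omitted ones;
- a phase ends without halting, and the whole actual experiment so far is consistent with some automaton having $m=\lfloor n/(10\log n)\rfloor$ states.

The first two cases imply failure of the history. For the third, recall that a history that has not failed has traversed at least $n$ distinct edges. The output on an edge traversed for the first time is a fair bit independent of the past. There are $(2m)^{2m}\le2^{n/5}$ automata with $m$ states. So this rule stops such a history with probability at most $2^{-4n/5}$.

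For $n_0$ large, the algorithm is therefore uniformly $(1-\varepsilon)$-reliable. On an automaton with $k$ states, the third rule permits only phases with $n\le\max(n_0,Ck\log 2k)$. Choosing $10\eta<\delta$ proves Theorem 1. ∎

In conclusion we prove the lower bound. The graph contains many locks, and the random outputs conceal a few of them.

**Proof of Theorem 2.** Let $A$ be a large constant. Let $B$ be a power of two with
$$k/(16\log k)<B\le k/(8\log k),$$
and let $m$ be the largest integer with $B4^{-m}\ge A$.

The graph begins with a path of $\lfloor k/2\rfloor$ vertices, along which both letters move forward. The path leads to a complete binary tree with $B$ leaves. Each leaf $u_0=v_0$ starts a *branch* with further vertices $u_1,\dots,u_m$ and $v_1,\dots,v_m$. For $1\le i<m$, both letters lead from $v_i$ to $v_{i+1}$. From $u_m$ and $v_m$, both letters lead to the initial state.

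Independently, each branch is of one of two kinds, with probability $1/2$ each.

- In a *plain* branch, both letters lead from $v_0$ to $v_1$. The vertices $u_1,\dots,u_m$ are unreachable.
- A *locked* branch has a uniformly chosen key $x_1\dots x_m$. From $u_{i-1}$, the letter $x_i$ leads to $u_i$ and the other letter leads to $v_i$.

Add unreachable vertices to make exactly $k$. A uniformly reliable algorithm succeeds with probability at least $1-\varepsilon$ on this random graph.

Call a locked branch *hidden* if $u_i$ and $v_i$ have the same pair of outputs for every $i<m$, but not for $i=m$. A branch is hidden with probability $\frac32 4^{-m}$.

Condition on the coins of the algorithm and on all outputs outside the vertices $u_1,\dots,u_m$. Condition also on the set of branches that are neither plain nor hidden, and on their full description. With probability $1-o(1)$, at least $B/3$ branches remain. They are hidden independently, with a common probability $\pi$ satisfying
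$$A/B\le\pi\le12A/B,$$
and their keys are uniform.

Consider the experiment performed when all the remaining branches are plain. It enters a branch at most $3\Omega^*(k)/k$ times. A hidden branch responds like a plain one unless its entire key is applied. So the actual outputs differ from those of this experiment with probability at most $3\pi2^{-m}\Omega^*(k)/k$.

If they do not differ, the algorithm gives one fixed answer. All return paths to the initial state have the same length, so a fixed word leads from the final state back to the initial state. The behavior from the initial state determines the set of hidden branches. Hence the fixed answer is correct for at most one such set. Each set has probability at most $(1-\pi)^{B/3}\le e^{-A/3}$. Therefore
$$1-\varepsilon\le o(1)+e^{-A/3}+3\pi2^{-m}\Omega^*(k)/k.$$
Choose $A$ with $e^{-A/3}<(1-\varepsilon)/2$. Since $2^m\ge\frac12\sqrt{B/A}$, we obtain $\Omega^*(k)\ge c_\varepsilon kB^{3/2}$, which is the stated bound. ∎

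## CITED LITERATURE

1. Ya. M. Barzdin', On decoding automata in the absence of an upper bound on the number of states, *Dokl. Akad. Nauk SSSR*, **190** (1970).
2. B. A. Trakhtenbrot, Ya. M. Barzdin', *Finite Automata: Behavior and Synthesis*, North-Holland, 1973.
3. Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. E. Schapire, L. Sellie, Efficient learning of typical finite automata from random walks, *Information and Computation*, **138**, 23 (1997).
4. D. Angluin, L. Becerra-Bonache, A. H. Dediu, L. Reyzin, Learning finite automata using label queries, *Algorithmic Learning Theory*, 2009.
5. R. L. Rivest, R. E. Schapire, Inference of finite automata using homing sequences, *Information and Computation*, **103** (1993).
6. D. Ron, R. Rubinfeld, Exactly learning automata of small cover time, *Machine Learning*, **27** (1997).
7. C. Dwork, A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.
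8. B. Awerbuch, D. Peleg, Sparse partitions, *Foundations of Computer Science*, 1990.
9. E. F. Moore, Gedanken-experiments on sequential machines, *Automata Studies*, Princeton, 1956.
10. M. P. Vasilevskii, Failure diagnosis of automata, *Cybernetics*, **9** (1973).
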